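\documentclass[letterpaper,10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\z}[1]{z^{(#1)}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
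\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\title{Finite-Length Orbits in First-Order Methods\\ for Tame Conic Programs and Monotone Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The general last-iterate guarantee for ADMM and PDHG is a residual of order \(k^{-1/2}\), which allows an orbit to spiral through an infinite distance. We show that this does not happen on any fixed conic program that has a KKT point and whose cone is definable in an o-minimal structure. This class includes LP, SOCP, SDP, and exponential-cone programs. With fixed admissible parameters, every orbit has \emph{finite length}, and the residual is \(o(1/k)\) uniformly over bounded sets of starting points. No strict complementarity, uniqueness, or Slater condition is needed, and the constants depend on the instance. The result comes from an analogue of the \L ojasiewicz--Kurdyka theorem for monotone operators: in finite dimension, the hybrid proximal extragradient method, with step sizes bounded above and away from zero, has finite length on every definable maximal monotone operator with a zero. For semialgebraic cones we also obtain a bound that is uniform over the right-hand side and the cost, and that limits the lifetime of the afterimage slow regions of Kang and Yang.
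\end{abstract}

\section{Introduction}
\label{sec:intro}

Let \(\calK\) be a closed convex cone in a finite-dimensional Euclidean space. A linear conic program with data \(\theta=(\calA,b,c)\) is the pair
\begin{align}
\min_x\ \ip{c}{x} &\quad\text{subject to } \calA x=b,\ x\in\calK, \tag{P}\\
\max_{y,s}\ \ip{b}{y} &\quad\text{subject to } \calA^*y+s=c,\ s\in\calK^*. \tag{D}
\end{align}
Large instances are often solved by the alternating direction method of multipliers (ADMM), its symmetric Gauss--Seidel variant (sGS-ADMM), or the primal--dual hybrid gradient method (PDHG). Each iterates an averaged map on a state space \(\calH\),
\begin{align}
\label{eq:iteration}
\z{k+1}=T_\theta\z{k}=\z{k}+\delta_\theta(\z{k}),
\end{align}
and the norm of the residual \(\delta_\theta\) is equivalent to a Karush--Kuhn--Tucker (KKT) residual. When a KKT point exists, the classical theory gives \(\sum_k\norm{\delta_\theta(\z{k})}^2<\infty\), and with it the rate \(o(k^{-1/2})\)~\cite{BL78,DY16}.

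\paragraph{From slow regions to their lifetimes.}
Kang and Yang~\cite{KY26} call a region slow when the ratio \(\rho\) of the residual to the distance from \(\Fix T_\theta\) is small there. They construct such regions for a \emph{center} problem as \emph{afterimages} of nearby \emph{petal} problems, and show that an orbit starting in one keeps a fixed fraction of its distance for \(\Omega(1/\rho)\) steps. They leave open how long orbits actually stay. In the other direction, the classical theory says only that the distance halves within \(O(1/\rho^2)\) steps if the ratio stays above \(\rho\). An orbit that takes \(1/\rho\) steps travels about as far as it has to, while one that takes \(1/\rho^2\) steps travels much farther. This suggests the question:
\begin{quote}
\emph{On a given conic program, how far do the iterates~\eqref{eq:iteration} travel?}
\end{quote}
For gradient methods on tame functions, the \L ojasiewicz--Kurdyka theory shows that bounded orbits have finite length~\cite{Loj84,Kur98,ABS13}. That theory needs a function which decreases along the orbit and whose gradient is controlled by the step. Primal--dual iterations can rotate, and in general they come with no such function.

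\paragraph{Motivating example.}
The basic example of~\cite{KY26} perturbs the right-hand side of an LP by \(\eps\). The orbit then \emph{drifts} along a segment at speed \(\Theta(\eps)\) for \(\Theta(1/\eps)\) steps. Suppose that we turn the constraint instead:
\begin{align}
\label{eq:lp}
\min_{x\in\R^2}\ x_2\quad\text{subject to } x_1\sin\eps+x_2\cos\eps=\sin\eps,\ x\ge0.
\end{align}
On the unit disc around \(z^\star=(1,-1)\), ADMM rotates the state about \(z^\star\) by the angle \(\eps\) and contracts it by \(\cos\eps\). At \(\eps=0\) the whole disc is fixed, so its boundary is an afterimage with \(\rho=\sin\eps\). This time the plateau is a \emph{vortex}: it lasts \(\Theta(1/\eps^2)\) steps, and the orbit has length about \(2/\eps\). The two examples have the same order of \(\rho\) but different lifetimes. Moreover, a single monotone operator in the plane can contain infinitely many nested vortices, and then its orbits can have infinite length (Example~\ref{ex:nested}). Our task is to show that a single tame problem cannot do this.

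\paragraph{Contributions.}
``Definable'' refers throughout to an arbitrary o-minimal structure on the real field.

(i) We prove that on a definable maximal monotone operator with a zero, every hybrid proximal extragradient (HPE) sequence with steps bounded above and away from zero has finite length (Theorem~\ref{thm:length}). The last iterate of a definable averaged map with a fixed point therefore has residual \(o(1/k)\). This applies to ADMM, sGS-ADMM, and PDHG on programs with a KKT point over any definable cone (Theorem~\ref{thm:conic}). The same rate holds for the projected extragradient method on solvable definable monotone Lipschitz problems (Corollary~\ref{cor:eg}).

(ii) For a semialgebraic cone, an instance \(\bar\theta\), and a point \(\bar z\in\Fix T_{\bar\theta}\), we prove
\[
\norm{\delta_\theta(\z{k})}\le C\Bigl(\frac Dk+\sqrt{\frac{D\norm{\theta-\bar\theta}}{k}}\Bigr),
\qquad D:=\norm{\z{0}-\bar z}+\dist(\bar z,\Fix T_\theta)+\norm{\theta-\bar\theta}.
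\]
One constant \(C\) serves all starting points and all \(\theta\) that have a KKT point and share the map \(\calA\) of \(\bar\theta\). This gives a converse to the persistence bound of~\cite{KY26} (Corollary~\ref{cor:afterimage}). For semialgebraic operators, the same estimate doubles the rate exponent that~\cite{BLT17} derives from a H\"older error bound (Corollary~\ref{cor:holder}).

(iii) The proofs rest on two geometric facts. Every plateau of a definable field is a drift or contains a long-lived vortex. Monotonicity, in turn, keeps the period of a long-lived vortex from changing along a short path. Examples show that definability, the fixed map \(\calA\) in (ii), and, for general semialgebraic operators, the square-root term are needed.

All constants depend on the instance. By~\eqref{eq:lp}, the worst case over all instances remains \(k^{-1/2}\).

\paragraph{Organization.}
\S\ref{sec:main} develops the theory, \S\ref{sec:gallery} gives the examples, and \S\ref{sec:conclusion} concludes. Related work is discussed in \S\ref{app:related}.

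\section{Finite Length for Tame Monotone Problems}
\label{sec:main}

\subsection{Assumptions and notation}
\label{sec:setup}

\paragraph{Notation.}
\(\calH\) is a finite-dimensional real Hilbert space, \(\bbB(z,R)\) is a closed ball, and \(\len\) is the length of a path. The letters \(c,C\), when they do not denote the cost, are positive constants that may change from line to line. A \emph{field} is a map \(F:\calH\to\calH\) with
\[
\ip{Fz-Fw}{z-w}\ge\norm{Fz-Fw}^2\qquad\text{for all }z,w\in\calH.
\]
By Minty's theorem~\cite{BC17}, the fields are exactly the maps \(F=\Id-(\Id+B)^{-1}\) with \(B\) maximal monotone. Here \(\gph B=\{(z-Fz,Fz):z\in\calH\}\), so \(F\) and \(B\) have the same zero set \(\zer F\), and one is definable iff the other is. If \(F\) is a field, so is \(F-v\) for every \(v\in\calH\).

For \(h>0\) put \(J_h:=(\Id+hF)^{-1}\) and \(F_h:=F\circ J_h=(\Id-J_h)/h\). The vector \(F_hz\) is continuous in \(h\), and for \(z^\star\in\zer F\) we have the standard bounds
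\begin{align}
\label{eq:resolvent}
\norm{F_hz}\le\norm{Fz},\qquad \norm{J_hz-z^\star}^2+h^2\norm{F_hz}^2\le\norm{z-z^\star}^2.
\end{align}
The first bound does not require a zero.

\paragraph{Tameness.}
The semialgebraic sets form an o-minimal structure, which contains the cones of LP, SOCP, and SDP. The exponential and power cones are definable in the o-minimal structure \(\R_{\exp}\)~\cite{Wil96}. We use the following facts~\cite{vdD98,vdDM96,BCR98}.
\begin{enumerate}
\item[(D1)] A set described by a first-order formula in definable sets is definable. A definable family of nonempty sets has a definable selection.
\item[(D2)] Let \(\gamma_a:I_a\to\R^N\), with \(I_a\subset\R\), be a definable family of maps. Each \(I_a\) splits into points and open intervals on which \(\gamma_a\) is continuous and coordinatewise monotone, and the number of pieces is bounded independently of \(a\). So the total length of \(\gamma_a\) on these intervals is at most \(C\operatorname{diam}\gamma_a(I_a)\), with \(C\) independent of \(a\).
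\item[(D3)] A definable function on \((0,r_0)\) is \(C^1\) and monotone near \(0\), and its derivative is definable. In particular, a bounded definable curve converges and has finite length near \(0\). The same holds near \(+\infty\).
\item[(D4)] A semialgebraic function of \(s\) is either zero for large \(s\) or asymptotic to \(a s^q\), with \(a\ne0\), as \(s\to\infty\).
\end{enumerate}

\paragraph{Setup.}
We work with the algorithmic framework of Solodov and Svaiter~\cite{SS99}. Fix \(0<\lambda_-\le\lambda_+<\infty\) and \(\varsigma\in[0,1)\). Constants in statements about HPE sequences may depend on these three numbers.

\begin{definition}[HPE sequence]
\label{def:hpe}
Let \(F\) be a field with associated operator \(B\). A sequence \((\z{k})\) is an HPE sequence of \(F\) if for each \(k\) there are \(\lambda_k\in[\lambda_-,\lambda_+]\), \(w_k,u_k\in\calH\), and \(\nu_k\ge0\) such that
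\begin{gather*}
\ip{w_k-w}{u_k-u}\ge-\nu_k\quad\text{for all }(w,u)\in\gph B,\\
\z{k+1}=\z{k}-\lambda_ku_k,\qquad \norm{\z{k+1}-w_k}^2+2\lambda_k\nu_k\le\varsigma^2\norm{\z{k}-w_k}^2.
\end{gather*}
\end{definition}

The proximal point method, the extragradient method, and Tseng's splitting generate HPE sequences~\cite{SS99,MS10}. So does every \(\alpha\)-averaged map \(T\) with \(\alpha\in(0,1)\). Indeed \(F:=(\Id-T)/(2\alpha)\) is a field, and we may take \(u_k=F\z{k}\), \(w_k=\z{k}-u_k\), \(\lambda_k=2\alpha\), \(\nu_k=0\), and \(\varsigma=|1-2\alpha|\). For an averaged map, \(\norm{F\z{k}}\) is nonincreasing.

\paragraph{Conic programs.}
ADMM and sGS-ADMM share the map
\begin{align}
\label{eq:admm}
T_\theta z=z-P_\calA[\Pi_\calK(z)-\calA^\dagger b]-\tau P_\calA^\perp[\sigma c-\Pi_{\calK^*}(-z)].
\end{align}
Here \(\calA\) is surjective, \(P_\calA=\calA^\dagger\calA\), \(P_\calA^\perp=\Id-P_\calA\), \(\sigma>0\), and \(\tau\in(0,2)\). PDHG acts on \(z=(x,y)\) by
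\begin{align}
\label{eq:pdhg}
T_\theta z=\bigl(x^+,\ y+\eta_y[b-\calA(2x^+-x)]\bigr),\qquad x^+=\Pi_\calK[x-\eta_x(c-\calA^*y)],
\end{align}
where \(\eta_x,\eta_y>0\) and \(\eta_x\eta_y\norm{\calA}^2<1\). These parameters are fixed throughout. Both maps are \(\alpha\)-averaged in a metric that does not depend on \((b,c)\), and we give \(\calH\) that metric. They have a fixed point iff \(\theta\) has a KKT point, and \(\norm{\delta_\theta(z)}\) is equivalent to the projected KKT residual of the primal--dual pair recovered from \(z\); see~\cite[Table~1, Lemmas~A.1--A.2]{KY26}. By (D1), \(T_\theta\) is definable when \(\calK\) is.

\begin{proposition}[Changing \((b,c)\) shifts the field]
\label{prop:shift}
Fix \(\bar\theta=(\calA,\bar b,\bar c)\) and put \(F:=-\delta_{\bar\theta}/(2\alpha)\). For \(\theta=(\calA,b,c)\),
\[
\delta_\theta(z)=-2\alpha(Fz-v)\quad\text{for \eqref{eq:admm}},\qquad
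\delta_\theta(z)=-(F(z+v)-v)\quad\text{for \eqref{eq:pdhg}}.
\]
In each case \(v\) is a surjective linear function of \((b-\bar b,c-\bar c)\).
\end{proposition}

The first formula is the superposition property of~\cite{KY26}. Both are verified in Appendix~\ref{app:setup}.

\subsection{Drifts and vortices}
\label{sec:vortex}

We first study the \emph{flow lines} of a field, that is, the solutions of \(\dot\phi=-F\phi\) on \([0,\infty)\). The distance between two flow lines is nonincreasing. Hence so is the speed \(\norm{F\phi(t)}\), and every ball centered at a zero of \(F\) is invariant. We say that \(\phi\) starts with an \emph{\((r,L)\)-plateau}, where \(r,L>0\), if
\[
r/2\le\norm{F\phi(t)}\le r\qquad\text{for }0\le t\le L.
\]
Flow lines need not be definable, so we record rotation by a finite configuration. For \(P=(p,u)\in\calH\times\calH\) put \(Q(P):=\ip{p}{u}\). We call \(P\) a \emph{\(\nu\)-point} of \(F\) if \(\ip{p-w}{u-Fw}\ge-\nu\) for all \(w\in\calH\).

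\begin{definition}[Vortex]
\label{def:vortex}
Let \(\kappa,r,h,L>0\) and \(\nu:=r^2h^2/L\). An \((r,h,L)\)-vortex of \(F\) of strength \(\kappa\) is a triple of \(\nu\)-points \(P_i=(p_i,u_i)\), \(i=0,1,2\), such that for all \(i,j\),
\[
\norm{u_i}\le r,\qquad\norm{p_i-p_0}\le2rh,\qquad Q(P_i-P_j)\le\nu,\qquad\ip{p_1-p_0}{u_2-u_0}\ge\kappa r^2h.
\]
The points \(p_i\) are its vertices. Its shape is \(\bigl(\frac{u_0}{r},\frac{u_1}{r},\frac{u_2}{r},\frac{p_1-p_0}{rh},\frac{p_2-p_0}{rh}\bigr)\in\calH^5\).
\end{definition}

One should think of a rotation with speed \(r\), period about \(h\), and lifetime \(L\). A vortex remains one if \(L\) is decreased, and all shapes lie in one bounded set. If the vertices lie in a ball of radius \(R\), the last inequality gives
\begin{align}
\label{eq:h-bound}
h\le 4R/(\kappa r).
\end{align}
The three propositions of this subsection are proved in Appendix~\ref{app:vortex}. The first uses monotonicity alone. It says that a long-lived vortex can double its period only along a long path.

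\begin{proposition}[Rigidity of the period]
\label{prop:rigid}
For \(\kappa>0\) and \(\Lambda\ge1\) there are \(c_1,C_1>0\), depending only on \(\kappa\) and \(\Lambda\), with the following property. Let \(F\) be a field, and let \(P_0,P_1,P_2,r,h,v\) depend continuously on \(t\in[0,1]\). Suppose that for each \(t\) the triple is an \((r(t),h(t),L)\)-vortex of \(F-v(t)\) of strength \(\kappa\), and that:

(i) \(h\) is nondecreasing, \(h(1)=2h(0)\), and \(\Lambda^{-1}\le r(t)/r(0)\le\Lambda\);

(ii) the path of shapes has length at most \(c_1\);

(iii) each path \(p_i\) has length at most \(\ell_p\), and each path \(u_i+v\) has length at most \(\ell_u\).

\noindent Then
\begin{align}
\label{eq:rigid}
L\le C_1\Bigl(h(0)+\frac{\ell_p\,\ell_u}{r(0)^2}\Bigr).
\end{align}
\end{proposition}

The second proposition replaces a plateau by a certificate that can be written as a first-order formula.

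\begin{proposition}[Every plateau is a drift or contains a vortex]
\label{prop:dichotomy}
Let \(F\) be a definable field. There are \(\kappa,c_0,\eta_0>0\) such that the following holds for all \(\eta\in(0,\eta_0]\) and \(v\in\calH\). If a flow line \(\phi\) of \(F-v\) starts with an \((r,L)\)-plateau, then at least one of two cases occurs.

(a) Drift: \(\norm{(F-v)_{\eta L}\,\phi(0)}\ge\eta r\).

(b) Vortex: \(F-v\) has an \((r,h,c_0L)\)-vortex of strength \(\kappa\) with \(c_0\sqrt L\le h\le\eta L\), whose vertices lie in the closed convex hull of \(\phi([0,\infty))\).
\end{proposition}

The third carries bounds on flow lines over to algorithms. It needs no tameness.

\begin{proposition}[Transfer]
\label{prop:transfer}
There are \(c,C>0\) and an integer \(i_0\), depending only on \(\lambda_\pm\) and \(\varsigma\), with the following property. Let \(F\) be a field, \(z^\star\in\zer F\), and \(K=\bbB(z^\star,R)\). Let \(\psi(t)\) be the supremum of \(\norm{F\phi(t)}\) over flow lines starting in \(K\). Every HPE sequence with \(\z{0}\in K\) satisfies:

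(i) \(\norm{\z{k}-z^\star}\) is nonincreasing, and \(\norm{\z{k+1}-\z{k}}\le2\norm{\z{k}-w_k}\le C\norm{F\z{k}}\).

(ii) For \(N\in\mathbb N\cup\{\infty\}\), put \(X_i:=\bigl(2^i\sum_{2^i\le k<N}\norm{F\z{k}}^2\bigr)^{1/2}\). Then \(X_i\le CR\) for \(0\le i\le i_0\), and
\begin{align}
\label{eq:transfer}
X_{i+1}\le\frac12X_i+C\Bigl(2^i\int_{c2^i}^{\lambda_+N}\psi(t)^2\,dt\Bigr)^{1/2}\qquad\text{if }i\ge i_0\text{ and }2^{i+1}<N.
\end{align}
\end{proposition}

\subsection{Finite length and last-iterate rates}
\label{sec:theorems}

\begin{theorem}[Finite length]
\label{thm:length}
Let \(F\) be a definable field with a zero, and let \(K\subset\calH\) be bounded. There is a summable sequence \((\bar X_i)_{i\ge0}\) such that every HPE sequence of \(F\) starting in \(K\) satisfies
\begin{align}
\label{eq:blocks}
\sum_{2^i\le k<2^{i+1}}\norm{F\z{k}}\le\bar X_i\qquad\text{for all }i.
\end{align}
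Consequently these sequences converge to zeros of \(F\), and their lengths \(\sum_k\norm{\z{k+1}-\z{k}}\) are uniformly bounded. If \(T\) is a definable averaged map with a fixed point, then \(\sup_{z\in K}\norm{T^{k+1}z-T^kz}\) is summable in \(k\) and is \(o(1/k)\).
\end{theorem}

\begin{proof}
We may assume that \(K=\bbB(z^\star,R)\) with \(Fz^\star=0\). Take \(\kappa,c_0,\eta_0\) from Proposition~\ref{prop:dichotomy}, and \(c_1,C_1\) from Proposition~\ref{prop:rigid} with \(\Lambda=32\). Fix \(\eta\le\eta_0\) with \(C_1\eta\le c_0/2\). With the convention \(\sup\emptyset=0\), define
\begin{align*}
e_1(r)&:=\sup\{rH:\ H>0,\ z\in K,\ \norm{Fz}\le r,\ \norm{F_Hz}\ge\eta r\},\\
e_2(r)&:=\sup\{rL:\ L\ge r^{-1/2},\ c_0\sqrt L\le h\le\eta L,\\
&\hspace{5.5em}F\text{ has an }(r,h,c_0L)\text{-vortex of strength }\kappa\text{ with vertices in }K\}.
\end{align*}
These functions are finite by~\eqref{eq:resolvent} and~\eqref{eq:h-bound}, and definable by (D1). By Proposition~\ref{prop:dichotomy}, every \((r,L)\)-plateau in \(K\) satisfies
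\begin{align}
\label{eq:plateau}
rL\le e(r):=\sqrt r+e_1(r)/\eta+e_2(r).
\end{align}
We claim that \(\sum_je(2^{-j})<\infty\). Each of \(e_1,e_2\) is either zero near \(0\) or positive near \(0\), and only the second case needs an argument.

\emph{Drifts.} Choose \(z(r),H(r)\) definably with \(rH(r)\ge e_1(r)/2\). Put \(w(r):=J_{H(r)}z(r)\in K\) and \(q(r):=Fw(r)/r\). Then \(z(r)-w(r)=rH(r)q(r)\) and \(\eta\le\norm{q(r)}\le1\). By (D3), \(q(r)\) converges to some \(q_0\) as \(r\downarrow0\). Let \(M:=3/\eta\). Monotonicity between \(z(r)\) and \(w(Mr)\) gives
\begin{align*}
0&\le\ip{rH(r)q(r)+w(r)-w(Mr)}{\ Fz(r)-Mr\,q(Mr)}\\
&\le r^2H(r)\bigl(\norm{q(r)}-M\ip{q(r)}{q(Mr)}\bigr)+(1+M)\,r\norm{w(r)-w(Mr)}.
\end{align*}
The expression in the large parentheses tends to \(\norm{q_0}(1-M\norm{q_0})\le-2\eta\). Hence \(e_1(r)\le C\len(w|_{[r,Mr]})\) for small \(r\). The curve \(w\) has finite length near \(0\), so \(\sum_je_1(2^{-j})<\infty\).

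\emph{Vortices.} Choose \(L(r),h(r)\), and a vortex definably, with \(rL(r)\ge e_2(r)/2\). By~\eqref{eq:h-bound}, \(c_0r^{-1/4}\le h(r)\le C/r\). The definable function \(-rh'(r)/h(r)\) has a limit at \(0\), and these bounds place the limit in \([1/4,1]\). So for small \(r\), the function \(h\) is decreasing on \((0,r]\), and \(h(r')=2h(r)\) for some \(r'\in[r/32,r)\).

Since \(L(r)\to\infty\), the function \(L\) is nonincreasing near \(0\). All the vortices over \([r',r]\) therefore have lifetime \(c_0L(r)\). By (D3), for small \(r\) their shapes trace a path of length at most \(c_1\). The paths \(u_i\) are coordinatewise monotone and bounded by \(r\), so they have length at most \(Cr\). Proposition~\ref{prop:rigid}, with \(v=0\), yields
\[
c_0L(r)\le C_1h(r)+\frac Cr\max_i\len(p_i|_{[r/32,r]}).
\]
We have \(C_1h(r)\le c_0L(r)/2\) by the choice of \(\eta\). Thus \(e_2(r)\le C\max_i\len(p_i|_{[r/32,r]})\). The three bounded curves \(p_i\) have finite length near \(0\), which proves the claim.

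\emph{Flow lines.} Let \(\psi\) be as in Proposition~\ref{prop:transfer}. It is nonincreasing and at most \(R\). Choose \(j_0\) with \(2^{-j_0}\ge R\), and put \(t_j:=\sum_{j_0\le l<j}2^le(2^{-l})\) for \(j\ge j_0\). Then \(t_j\to\infty\). By induction, \eqref{eq:plateau} gives \(\psi(t_j)\le2^{-j}\). Hence
\[
\int_0^\infty\psi(t)\,dt\le\sum_{j\ge j_0}e(2^{-j})<\infty.
\]

\emph{HPE sequences.} Apply~\eqref{eq:transfer} with \(N=\infty\). Its last term is at most \(C\sum_{l\ge i}2^{(i+l)/2}\psi(c2^l)\). The sum of these bounds over \(i\) is at most \(C\sum_l2^l\psi(c2^l)<\infty\). So \(X_i\le\bar X_i\) for a summable sequence that does not depend on the HPE sequence. The Cauchy--Schwarz inequality gives~\eqref{eq:blocks}, and Proposition~\ref{prop:transfer}\,(i) gives the bound on the length. The limit is a zero because \(F\z{k}\to0\).

For an averaged map the residual is nonincreasing, so \(\norm{F\z{k}}\le2^{-i}\bar X_i\) for \(2^{i+1}\le k<2^{i+2}\). This proves the last assertion.
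\end{proof}

For semialgebraic fields the constant scales with the distance to a given zero, and all shifts can be treated together.

\begin{theorem}[Uniform bound under shifts]
\label{thm:shift}
Let \(F\) be a semialgebraic field and let \(F\bar z=0\). There is a constant \(C\) with the following property. If \(D>0\), \(v\in\calH\), and \(F-v\) has a zero in \(\bbB(\bar z,D)\), then every HPE sequence of \(F-v\) starting in \(\bbB(\bar z,D)\) satisfies
\begin{align}
\label{eq:shift}
\frac1k\sum_{k\le j<2k}\norm{F\z{j}-v}^2\le C\Bigl(\frac{D^2}{k^2}+\frac{D\norm v}{k}\Bigr)\qquad\text{for all }k\ge1.
\end{align}
In particular, for a semialgebraic averaged map \(T\) and \(\bar z\in\Fix T\),
\begin{align}
\label{eq:ritt}
\norm{T^{k+1}z-T^kz}\le C\norm{z-\bar z}/k\qquad\text{for all }z\in\calH,\ k\ge1.
\end{align}
\end{theorem}

\begin{proof}
Let \(z_v\in\bbB(\bar z,D)\) be a zero of \(F-v\). Put \(K:=\bbB(z_v,2D)\), so that \(\bbB(\bar z,D)\subset K\subset\bbB(\bar z,3D)\). We first show that every \((r,L)\)-plateau of \(F-v\) in \(K\) satisfies
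\begin{align}
\label{eq:life}
L\le C\,D\,(r+\norm v)/r^2,
\end{align}
with \(C\) independent of \(D\) and \(v\). Note that \(r\le4D\). Apply Proposition~\ref{prop:dichotomy} with \(\eta=\eta_0\). In the drift case, \eqref{eq:resolvent} gives \(\eta r\le2D/(\eta L)\), which implies~\eqref{eq:life}.

For the vortex case, consider all tuples \((D,v,r,L,h,P_0,P_1,P_2)\) in which \(r\le4D\), \(h\ge c_0\sqrt L\), and the triple is an \((r,h,c_0L)\)-vortex of \(F-v\) of strength \(\kappa\) with vertices in \(\bbB(\bar z,3D)\). They form a semialgebraic set. It suffices to show that
\[
\Theta:=\frac{Lr^2}{D(r+\norm v)}
\]
is bounded on this set. If it is not, (D1) gives a semialgebraic curve of tuples, indexed by \(s\ge1\), with \(\Theta(s)\ge s\). Since \(L\ge\Theta/4\), both \(L\) and \(h\) tend to infinity, and they are increasing for large \(s\).

By (D4) there is a \(\Lambda\), depending on the curve, with the following property. For every large \(s\), the period \(h\) doubles on an interval \([s,s']\) on which \(D\), \(r\), and \(\norm v\) change by a factor of at most \(\Lambda\). By (D3), the length of the path of shapes over \([s,s']\) tends to zero. The paths \(p_i\) and \(u_i+v\) are coordinatewise monotone there, so their lengths are \(O(D)\) and \(O(r+\norm v)\). Finally, \(h=O(D/r)\) by~\eqref{eq:h-bound}. Proposition~\ref{prop:rigid} now gives \(\Theta(s)=O(1)\), a contradiction. This proves~\eqref{eq:life}.

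Suppose that a flow line of \(F-v\) in \(K\) has speed \(r>0\) at time \(t\). Then \([0,t]\) is covered by plateaus of heights \(2r,4r,\dots\). Summing~\eqref{eq:life} over them gives \(t\le C(D/r+D\norm v/r^2)\). Hence, with \(\psi\) defined for \(F-v\) and \(K\),
\[
\psi(t)\le C\Bigl(\frac Dt+\sqrt{\frac{D\norm v}{t}}\Bigr).
\]
Fix \(k\), and put \(N:=2k\) and \(D':=D+\sqrt{D\norm vk}\). Then \(\psi(t)\le CD'/t\) on \((0,\lambda_+N]\). So~\eqref{eq:transfer} reads \(X_{i+1}\le X_i/2+CD'\), and \(X_i\le CD'\) for all \(i\). Choosing \(i\) with \(2^i\le k<2^{i+1}\) proves~\eqref{eq:shift}. For~\eqref{eq:ritt}, take \(v=0\) and use that the residual is nonincreasing.
\end{proof}

\begin{theorem}[Conic programs]
\label{thm:conic}
Let \(T_\theta\) be the map~\eqref{eq:admm} or~\eqref{eq:pdhg}, and let \(\bar\theta=(\calA,\bar b,\bar c)\) have a KKT point.

(i) If \(\calK\) is definable, the orbits of \(T_{\bar\theta}\) from a bounded set of starting points have uniformly bounded length. Their residuals, and hence their projected KKT residuals, are uniformly \(o(1/k)\).

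(ii) Let \(\calK\) be semialgebraic and \(\bar z\in\Fix T_{\bar\theta}\). There is a constant \(C\) such that, for every \(\theta=(\calA,b,c)\) with a KKT point, every orbit of \(T_\theta\), and every \(k\ge1\),
\begin{align}
\label{eq:conic}
\norm{\delta_\theta(\z{k})}\le C\Bigl(\frac Dk+\sqrt{\frac{D\norm{\theta-\bar\theta}}{k}}\Bigr),\quad D:=\norm{\z{0}-\bar z}+\dist(\bar z,\Fix T_\theta)+\norm{\theta-\bar\theta}.
\end{align}
\end{theorem}

\begin{proof}
Part (i) is Theorem~\ref{thm:length}. For (ii), Proposition~\ref{prop:shift} shows that \((\z{k})\) for ADMM, and \((\z{k}+v)\) for PDHG, is an orbit of the averaged map \(\Id-2\alpha(F-v)\), with \(\norm v\le C\norm{\theta-\bar\theta}\). Its starting point and one of its fixed points lie in \(\bbB(\bar z,CD)\). For \(k\ge2\), apply~\eqref{eq:shift} at \(\lfloor k/2\rfloor\) and use that the residual is nonincreasing. For \(k=1\), use \(\norm{\delta_\theta(\z{1})}\le2\dist(\z{0},\Fix T_\theta)\le2D\).
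\end{proof}

When \(D=O(1)\), part (ii) shows that a change of size \(\eps\) in \((b,c)\) cannot keep the residual above a fixed multiple of \(\eps\) for more than \(O(1/\eps)\) steps. The basic example of~\cite{KY26} attains this order. Part (ii) also turns a slow phase of a run into a slow region, with the petal read off from the run.

\begin{corollary}[Lingering orbits lie in afterimages]
\label{cor:afterimage}
In the setting of Theorem~\ref{thm:conic}\,(ii), let \(\theta_\eps=(\calA,b_\eps,c_\eps)\to\bar\theta\) have KKT points. Consider one orbit of each \(T_{\theta_\eps}\), and suppose that the corresponding numbers \(D_\eps\) in~\eqref{eq:conic} are positive and bounded. Suppose that for some \(\beta>0\) and \(N_\eps\to\infty\), the \(N_\eps\)-th iterate \(z_\eps\) satisfies \(\dist(z_\eps,\Fix T_{\theta_\eps})\ge\beta D_\eps\). Then
\[
\rho_\eps:=\frac{\norm{\delta_{\theta_\eps}(z_\eps)}}{\dist(z_\eps,\Fix T_{\theta_\eps})}\le\frac C\beta\Bigl(\frac1{N_\eps}+\sqrt{\frac{\norm{\theta_\eps-\bar\theta}}{D_\eps N_\eps}}\Bigr)\to0,
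\]
and \(z_\eps\) is a fixed point of a petal \(\theta'_\eps=(\calA,b'_\eps,c'_\eps)\) with \(\theta'_\eps\to\bar\theta\). Thus the singletons \(\{z_\eps\}\) form an afterimage slow region family in the sense of~\cite{KY26}. If \(N_\eps\norm{\theta_\eps-\bar\theta}=O(D_\eps)\), and in particular if \(\theta_\eps\equiv\bar\theta\), then \(\rho_\eps=O(1/N_\eps)\).
\end{corollary}

\begin{proof}
The bound is~\eqref{eq:conic}, and it tends to zero because \(\norm{\theta_\eps-\bar\theta}\le D_\eps\). Now use Proposition~\ref{prop:shift} with base point \(\theta_\eps\). For ADMM, choose the shift \(v\) that cancels \(\delta_{\theta_\eps}(z_\eps)\). For PDHG, choose \(v\) so that \(z_\eps+v\) is the iterate preceding \(z_\eps\); then \(T_{\theta'_\eps}z_\eps=T_{\theta_\eps}(z_\eps+v)=z_\eps\). In both cases \(v\to0\) by~\eqref{eq:conic}. A fixed right inverse of the linear map in Proposition~\ref{prop:shift} gives \(\theta'_\eps-\theta_\eps\to0\).
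\end{proof}

The order \(1/N_\eps\) matches the persistence bound \(N_\eps=\Omega(1/\rho_\eps)\) of~\cite[Proposition~2.4]{KY26}. We close with two consequences that are not specific to conic programs.

\begin{corollary}[H\"older rates]
\label{cor:holder}
Let \(F\) be a semialgebraic field with a zero, and let an HPE sequence converge to \(z^\infty\). Suppose that \(\dist(z,\zer F)\le C\norm{Fz}^\gamma\) near \(z^\infty\), with \(\gamma\in(0,1)\). Then \(\norm{\z{k}-z^\infty}=O(k^{-\gamma/(1-\gamma)})\). For the orbit of an averaged map, also \(\norm{F\z{k}}=O(k^{-1/(1-\gamma)})\).
\end{corollary}

\begin{proof}
Put \(d_k:=\norm{\z{k}-z^\infty}\). By Proposition~\ref{prop:transfer}\,(i), \(d_k\) is nonincreasing and at most \(2\dist(\z{k},\zer F)\). Apply~\eqref{eq:shift}, with \(\bar z=z^\infty\) and \(v=0\), to the sequence started at \(\z{k}\). Some \(j\in[2k,3k)\) then has \(\norm{F\z{j}}\le Cd_k/k\), so \(d_{3k}\le C(d_k/k)^\gamma\) for large \(k\). The numbers \(x_k:=k^{\gamma/(1-\gamma)}d_k\) therefore satisfy \(x_{3k}\le Cx_k^\gamma\). They are bounded along powers of \(3\), hence for all \(k\). The residual bound follows from~\eqref{eq:ritt}, started at \(\z{\lfloor k/2\rfloor}\).
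\end{proof}

Some exponent \(\gamma\) always exists, by the \L ojasiewicz inequality~\cite{BCR98}. The distance rate of~\cite{BLT17} for averaged maps, under the error bound alone, is \(O(k^{-\gamma/(2(1-\gamma))})\).

\begin{corollary}[Extragradient method]
\label{cor:eg}
Let \(Z\subset\calH\) be closed, convex, and definable, with normal cone \(N_Z\). Let \(M:\calH\to\calH\) be monotone, \(\mu\)-Lipschitz, and definable, and suppose that \(B:=M+N_Z\) has a zero. For \(\lambda>0\) with \(\lambda\mu<1\), and \(\z{0}\in Z\), the iteration
\[
w_k=\Pi_Z(\z{k}-\lambda M\z{k}),\qquad\z{k+1}=\Pi_Z(\z{k}-\lambda Mw_k)
\]
has finite length, and \(\dist(0,B\z{k})=o(1/k)\).
\end{corollary}

\begin{proof}
The iterates form an HPE sequence for \(B\), with these \(w_k\) and \(\varsigma=\lambda\mu\)~\cite{MS10}. The second projection gives \((\z{k}-\z{k+1})/\lambda+M\z{k+1}-Mw_k\in B\z{k+1}\). Hence \(\dist(0,B\z{k+1})\le(2/\lambda+\mu)\norm{\z{k}-w_k}\), which is summable by Theorem~\ref{thm:length} and Proposition~\ref{prop:transfer}\,(i). The sequence \(\dist(0,B\z{k})\) is nonincreasing~\cite{COZ22}, and a nonincreasing summable sequence is \(o(1/k)\).
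\end{proof}

\section{Example Gallery}
\label{sec:gallery}

The examples test the hypotheses and the rates. We write \(\mathsf J\) for the rotation of \(\R^2\) by a right angle. Computations are collected in Appendix~\ref{app:gallery}.

\begin{example}[Moving the constraint map]
\label{ex:moving}
Run ADMM with \(\sigma=\tau=1\) on~\eqref{eq:lp}, starting at distance \(1\) from \(z^\star\). Then \(\norm{\delta_\theta(\z{k})}=\sin\eps\,\cos^k\eps\). At \(k=\lfloor\eps^{-2}\rfloor\) this has order \(\eps\), whereas the right side of~\eqref{eq:conic}, taken at the limit instance \(\eps=0\), has order \(\eps^{3/2}\). So \(\calA\) must be fixed in Theorem~\ref{thm:conic}\,(ii), and no bound of order \(1/k\) is uniform over instances.
\end{example}

\begin{example}[Nested vortices]
\label{ex:nested}
For any sequence \(a_k\downarrow0\) there is a Lipschitz monotone map \(B:\R^2\to\R^2\), with the origin as its only zero, such that an orbit of \((\Id+B)^{-1}\) has infinite length and residual at least \(a_k/\sqrt k\) for infinitely many \(k\). The map is close to a slow rotation on each of infinitely many nested annuli. Finite dimension alone is therefore not enough for Theorem~\ref{thm:length}.
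\end{example}

\begin{example}[A vortex held in place by a shift]
\label{ex:pinned}
On \(\R\times\R^2\), the operator
\[
B(a,x):=\bigl(a,\ a^2\mathsf Jx+4a^2\norm x^2x\bigr)+N_{\R\times\bbB(0,1/2)}(a,x)
\]
is semialgebraic and maximal monotone, and \(0\in B(0)\). Let \(F\) be its field, \(\bar z=0\), and \(v=(\eps,0)\). An orbit of \(\Id-(F-v)\) with \(D=3\eps\) has residual of order \(\eps^3\) for \(\eps^{-4}\) steps. At that time \(\sqrt{D\norm v/k}\) has order \(\eps^3\), while \(D/k\) has order \(\eps^5\). So the second term of~\eqref{eq:shift} is attained. The orbit has length \(\Omega(1/\eps)\), so the length bound of Theorem~\ref{thm:length} is not uniform over shifts. We do not claim that this operator comes from an SDP.
\end{example}

\begin{example}[The exponents, and anchoring]
\label{ex:exponent}
For rational \(\gamma\in(0,1)\), the proximal point method on \(B(x)=\operatorname{sign}(x)|x|^{1/\gamma}\) attains both rates of Corollary~\ref{cor:holder}. Letting \(\gamma\downarrow0\) shows that \(o(1/k)\) in Theorem~\ref{thm:length} cannot be replaced by \(O(k^{-1-\eps})\) for any fixed \(\eps>0\).

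The Halpern iteration \(\z{k+1}=\frac1{k+2}\z{0}+\frac{k+1}{k+2}T\z{k}\) has the optimal worst-case rate \(O(1/k)\)~\cite{Lie21,PR22}. However, its residual is never \(o(1/k)\) unless \(\z{0}\) is a fixed point. On a fixed definable instance, the plain iteration thus has a better asymptotic order than the Halpern iteration without restarts.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

On a fixed tame monotone problem with a solution, HPE methods with steps bounded above and away from zero travel a finite distance. For ADMM and PDHG this improves the last-iterate rate from \(o(k^{-1/2})\) to \(o(1/k)\), with no regularity assumption on the solution. An orbit of infinite length would need long-lived vortices of ever larger period. Tameness arranges them along a curve of finite length, and monotonicity forbids such a curve.

The results have three limitations. First, the constants are not explicit, and in Theorem~\ref{thm:shift} they may depend on the chosen zero \(\bar z\). Second, the last-iterate rates use a nonincreasing residual; for a general HPE sequence we bound sums of residuals only. Third, we bound how long a plateau lasts, but do not decide which starting points lead to one. Explicit constants for structured SDP families, and methods whose metric changes during the run, are natural next questions.

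\appendix
\section{Appendix}

\subsection{Related Work}
\label{app:related}

Three lines of work bear on our results: rates for splitting methods, finite-length theorems, and the tools of monotone operator theory.

\paragraph{Rates for splitting methods.}
The residual bound of order \(k^{-1/2}\) goes back to~\cite{BL78}, and its little-\(o\) form appears in~\cite{DY16}. It is tight in the worst case for the proximal point method~\cite{GY20} and for the extragradient method~\cite{GPDO20,COZ22}. These lower bounds choose the instance after the number of steps. The same is true of the recent ADMM examples of~\cite{CSYZZ26}, whose authors note that they do not obtain a single finite-dimensional instance with that rate. Theorem~\ref{thm:length} shows that no definable instance with a fixed point has it. For conic programs, local linear convergence is known under strict complementarity and related geometric conditions~\cite{KJY25,Jia26,DLY26}. Without regularity assumptions, the closest result we know is~\cite{BLT17}, whose exponent Corollary~\ref{cor:holder} doubles for semialgebraic maps. Spiraling ADMM trajectories are studied in~\cite{PL19}, and slow regions in~\cite{KY26b,KY26}. Our question comes from~\cite{KY26}, as does the view of nearby problems as shifted residual fields.

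\paragraph{Finite length.}
Bounded gradient trajectories have finite length for analytic~\cite{Loj84} and definable~\cite{Kur98} functions, and~\cite{ABS13} gives the corresponding theorem for descent algorithms. Douglas--Rachford splitting has been brought into this theory through a merit function when one of the two terms is smooth~\cite{LP16}. Finite length is also known for bounded self-contracted curves, which include convex gradient flows~\cite{DDDL15}, and for tame sweeping processes~\cite{DD17}. We know of no earlier theorem of this kind for general definable monotone operators or averaged maps. The device of selecting the worst configuration at each level and following it along a definable curve is the talweg argument of~\cite{Kur98,BDLM10}. We apply it to vortices, with Proposition~\ref{prop:rigid} in the place of the chain rule.

\paragraph{Monotone operator theory.}
Our \(\nu\)-points form the enlargement of~\cite{BIS97}. That averages of graph points lie in it is the transportation formula of~\cite{BSS99}. Comparing a discrete scheme with a flow is classical~\cite{Kob75}, and the proof of Proposition~\ref{prop:transfer} uses a two-sided comparison of energies in that spirit. For linear operators, \eqref{eq:ritt} is the discrete-time form of the Ritt condition~\cite{NZ99}.

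\subsection{Additional material for \S\ref{sec:setup}}
\label{app:setup}

\begin{proof}[Proof of Proposition~\ref{prop:shift}]
For~\eqref{eq:admm}, \(\delta_\theta-\delta_{\bar\theta}=\calA^\dagger(b-\bar b)-\tau\sigma P_\calA^\perp(c-\bar c)\). The two terms range over complementary subspaces. For~\eqref{eq:pdhg}, \(\alpha=1/2\), and \(z^+=T_\theta z\) is characterized by
\[
G(z-z^+)\in\bigl(N_\calK(x^+)+c-\calA^*y^+,\ \calA x^+-b\bigr),\qquad
G:=\begin{bmatrix}\eta_x^{-1}\Id&\calA^*\\ \calA&\eta_y^{-1}\Id\end{bmatrix}\succ0,
\]
where the normal cone and the adjoint refer to the original inner products. Hence \(T_\theta z=T_{\bar\theta}(z+v)\) with \(v=G^{-1}(\bar c-c,\ b-\bar b)\).
\end{proof}

\subsection{Additional material for \S\ref{sec:vortex}}
\label{app:vortex}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
Write \(r_0:=r(0)\), \(h_0:=h(0)\), and \(\nu:=4\Lambda^2r_0^2h_0^2/L\). Constants in this proof depend only on \(\kappa\) and \(\Lambda\). The pairs \(\tilde P_i:=(p_i,u_i+v)\) are \(\nu\)-points of \(F\) for every \(t\), and \(Q(\tilde P_i-\tilde P_j)\le\nu\). Any two \(\nu\)-points \(P=(p,u)\) and \(P'=(p',u')\) satisfy
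\begin{align}
\label{eq:two-points}
Q(P-P')\ge-4\nu.
\end{align}
To see this, test both at \(w=(p+p')/2\) and add the two inequalities.

\emph{Two nearby vortices.} Take \(t\le t'\), and mark values at \(t'\) with a prime. Write \(\tilde P_i'-\tilde P_i=(\Delta p_i,\Delta u_i)\) and \(\Delta:=\max_i\norm{\Delta p_i}\cdot\max_i\norm{\Delta u_i}\). Expanding \(Q\) gives
\[
Q(\tilde P_i-\tilde P_j')+Q(\tilde P_j-\tilde P_i')=Q(\tilde P_i-\tilde P_j)+Q(\tilde P_i'-\tilde P_j')+\ip{\Delta p_i}{\Delta u_j}+\ip{\Delta p_j}{\Delta u_i}.
\]
The right side is at most \(2\nu+2\Delta\). With~\eqref{eq:two-points}, this gives \(|Q(\tilde P_i-\tilde P_j')|\le6\nu+2\Delta\) for all \(i,j\).

Put \(\xi_i:=(p_i-p_0)/(rh)\) and \(\omega_i:=(u_i-u_0)/r\). These vectors have norm at most \(2\), and \(\ip{\xi_1}{\omega_2}\ge\kappa\). Another expansion gives
\[
Q(\tilde P_1-\tilde P_2')-Q(\tilde P_0-\tilde P_2')-Q(\tilde P_1-\tilde P_0')+Q(\tilde P_0-\tilde P_0')=-rr'\bigl(h\ip{\xi_1}{\omega_2'}+h'\ip{\omega_1}{\xi_2'}\bigr).
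\]
Therefore
\[
\bigl|h\ip{\xi_1}{\omega_2'}+h'\ip{\omega_1}{\xi_2'}\bigr|\le C\frac{\nu+\Delta}{r_0^2},\qquad
\bigl|h'\ip{\xi_1}{\omega_2}+h'\ip{\omega_1}{\xi_2}\bigr|\le C\frac{\nu}{r_0^2}.
\]
The second bound is the case \(t'=t\) of the first, multiplied by \(h'/h\le2\). Subtracting the two expressions yields
\begin{align}
\label{eq:step}
\kappa(h'-h)\le(h'-h)\ip{\xi_1}{\omega_2}\le4h_0\bigl(\norm{\omega_2'-\omega_2}+\norm{\xi_2'-\xi_2}\bigr)+C\frac{\nu+\Delta}{r_0^2}.
\end{align}

\emph{Summing along the path.} We may assume that \(\ell_p\) and \(\ell_u\) are positive and finite. The function
\[
t\mapsto\sum_{i=0}^2\Bigl(\frac{\len(p_i|_{[0,t]})}{\ell_p}+\frac{\len((u_i+v)|_{[0,t]})}{\ell_u}\Bigr)
\]
is continuous, nondecreasing, and at most \(6\). So for every integer \(n\ge1\) we can cut \([0,1]\) into \(n\) intervals, each with \(\Delta\le36\ell_p\ell_u/n^2\). Sum~\eqref{eq:step} over them. The left sides add up to \(\kappa h_0\). By (ii), the first terms on the right add up to at most \(Cc_1h_0\), which is at most \(\kappa h_0/2\) if \(c_1\) is small. Thus, for a constant \(C'\),
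\[
h_0\le C'\Bigl(\frac{nh_0^2}{L}+\frac{\ell_p\ell_u}{nr_0^2}\Bigr)\qquad\text{for all }n\ge1.
\]
If \(L<2C'h_0\), then~\eqref{eq:rigid} holds. Otherwise take \(n=\lfloor L/(2C'h_0)\rfloor\ge L/(4C'h_0)\). This gives \(L\le8C'^2\ell_p\ell_u/r_0^2\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dichotomy}]
We write \(F\) for \(F-v\), and treat \(v\) as a parameter in every definable family. All constants below are independent of \(v,\phi,r,L\), and \(\eta\). We decrease \(\eta_0\le1\) finitely many times. Put \(H:=\eta L\) and \(f(t):=F\phi(t)\), and assume that (a) fails.

\emph{Step 1: estimates on the flow line.} For any \(w\), monotonicity gives \(\norm{\phi(s)-w}\le\norm{\phi(0)-w}+s\norm{Fw}\). Take \(w=J_H\phi(0)\). Since distances between flow lines do not increase,
\begin{align}
\label{eq:displacement}
\norm{\phi(t+s)-\phi(t)}\le\norm{\phi(s)-\phi(0)}\le(2H+s)\eta r\qquad(s,t\ge0).
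\end{align}
Let \(m(t,t'):=\ip{\phi(t)-\phi(t')}{f(t)-f(t')}\ge\norm{f(t)-f(t')}^2\). The derivative in \(t\) of \(\frac12\norm{\phi(t+s)-\phi(t+s')}^2\) is \(-m(t+s,t+s')\). Since \(\norm f\le r\) at all times,
\begin{align}
\label{eq:budget}
\int_0^\infty m(t+s,t+s')\,dt\le\tfrac12r^2(s-s')^2.
\end{align}

\emph{Step 2: exponential averages.} Let \(S_h\) be an exponential random variable with mean \(h\), and let \(S_0:=0\). Put \(a_h(t):=\E f(t+S_h)\), so that \(\norm{a_h}\le r\). Integration by parts shows that
\[
\bar P_h(t):=\E\bigl(\phi(t+S_h),f(t+S_h)\bigr)=\bigl(\phi(t)-ha_h(t),\ a_h(t)\bigr).
\]
In particular \(\norm{a_H(t)}\le3\eta r\), by~\eqref{eq:displacement}. With \(S'_q\) an independent copy of \(S_q\), define
\[
\nu_h(t):=\sum_{p,q\in\{0,h,2h\}}\E\,m(t+S_p,\,t+S'_q).
\]
Since \(\E(S_p-S'_q)^2=2p^2+2q^2-2pq\), the bound~\eqref{eq:budget} gives
\begin{align}
\label{eq:nu-budget}
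\int_0^\infty\nu_h(t)\,dt\le21r^2h^2.
\end{align}
If \(Y,Y'\) are independent random points of \(\gph F\) with means \(P,P'\), then
\[
\E Q(Y-Y')=Q(P-P')+\E Q(Y-P)+\E Q(Y'-P').
\]
Moreover, \(\E Q(Y-P)\) is half the expectation of \(Q\) at the difference of two independent copies of \(Y\), so it is nonnegative. It follows that \(\bar P_0,\bar P_h,\bar P_{2h}\) are \(\nu_h\)-points, and that \(|Q|\le\nu_h\) on their pairwise differences.

Test the \(\nu_h\)-point \(\bar P_q\), for \(q\in\{h,2h\}\), at \(w=J_q\phi(t)\). This gives
\begin{align}
\label{eq:close}
\norm{a_q(t)-F_q\phi(t)}\le\sqrt{\nu_h(t)/h}.
\end{align}
Put \(d_h:=a_h-a_{2h}\). Since \(Q(\bar P_h-\bar P_{2h})=h(\ip{a_{2h}}{d_h}-\norm{d_h}^2)\) and \(Q(\bar P_0-\bar P_h)=h\ip{a_h}{a_0-a_h}\), we have the identities
\begin{align}
\norm{a_h}^2-\norm{a_{2h}}^2&=3\norm{d_h}^2+2Q(\bar P_h-\bar P_{2h})/h,\label{eq:drop}\\
\ip{-ha_h}{a_{2h}-a_0}&=2h\norm{d_h}^2+Q(\bar P_0-\bar P_h)+Q(\bar P_h-\bar P_{2h}).\label{eq:circulation}
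\end{align}

\emph{Step 3: a vortex at half of all times.} Let \(h\) range over \(\mathcal D:=\{H/2,H/4,\dots\}\). By~\eqref{eq:nu-budget} and Cauchy--Schwarz, \(\int_0^L\sum_h\sqrt{\nu_h/h}\,dt\le C\sqrt\eta\,rL\). So there is a set \(G\subset[0,L]\) of measure \(|G|\ge L/2\) on which
\begin{align}
\label{eq:good}
\sum_{h\in\mathcal D}\sqrt{\nu_h(t)/h}\le C\sqrt\eta\,r.
\end{align}
Fix \(t\in G\) and sum~\eqref{eq:drop} over \(\mathcal D\). The left side telescopes to \(\norm{f(t)}^2-\norm{a_H}^2\ge r^2/4-9\eta^2r^2\). Hence \(\sum_h\norm{d_h}^2\ge r^2/20\) if \(\eta_0\) is small.

The curves \(h\mapsto F_hz\) form a definable family, and the one with \(z=\phi(t)\) lies in \(\bbB(0,r)\). By (D2) its length is at most \(Cr\). With~\eqref{eq:close} and~\eqref{eq:good}, this gives \(\sum_h\norm{d_h}\le C_2r\) for a constant \(C_2\). So some \(h\in\mathcal D\) has
\[
\norm{d_h(t)}^2\ge\kappa r^2,\qquad\kappa:=(20C_2)^{-2}.
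\]
Let \(G_h\) be the set of \(t\in G\) at which this inequality holds. Then \(\sum_h|G_h|\ge L/2\).

For \(t\in G_h\), the right side of~\eqref{eq:circulation} is at least \(2\kappa r^2h-2\nu_h\). By~\eqref{eq:good}, this is at least \(\kappa r^2h\) if \(\eta_0\) is small. If \(|G_h|>0\), then~\eqref{eq:nu-budget} supplies a \(t\in G_h\) with \(\nu_h(t)\le21r^2h^2/|G_h|\). At that time,
\begin{align}
\label{eq:found}
(\bar P_0,\bar P_h,\bar P_{2h})\text{ is an }(r,h,|G_h|/21)\text{-vortex of strength }\kappa.
\end{align}
Its vertices lie in the closed convex hull of the flow line. By~\eqref{eq:displacement}, they also lie in \(W:=\bbB(\phi(0),4\eta rL)\). Finally, \(\norm{d_h}^2\le\nu_h\) by Jensen's inequality, so~\eqref{eq:nu-budget} gives
\begin{align}
\label{eq:small-h}
|G_h|\le21h^2/\kappa.
\end{align}

\emph{Step 4: one period accounts for a fixed fraction of the plateau.} For \(h>0\), let \(L^*(h)\) be the supremum of those \(L'\le L\) for which there is an \((r,h,L')\)-vortex of strength \(\kappa\) with vertices in \(W\). Set \(L^*(h)=0\) if there is none. By~\eqref{eq:found}, \(|G_h|\le21L^*(h)\). Where \(L^*>0\), use (D1) to select such a vortex with lifetime \(L^*(h)/2\). The selection is definable jointly in \(h\) and the parameters \(v,r,L,W\).

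By (D2), the set \(\{L^*>0\}\) splits into boundedly many points and intervals on which \(L^*\) is monotone and the vortex is continuous. Over all these intervals, the shape has total length at most \(C\), and the vertices have total length at most \(C\eta rL\).

Take \(c_1\le1\) from Proposition~\ref{prop:rigid} with \(\Lambda=1\). Call \(h\in\mathcal D\) with \(L^*(h)>0\) \emph{exceptional} if \([h/2,2h]\) is not contained in one of the intervals, or if the shape has length more than \(c_1\) on \([h/2,2h]\). There are at most \(N_1\) exceptional periods, where \(N_1\ge1\) is a constant.

Let \(h\in\mathcal D\) have \(L^*(h)>0\) and not be exceptional. Then \(L^*\ge L^*(h)\) on one of \([h/2,h]\) and \([h,2h]\). Apply Proposition~\ref{prop:rigid} there, with \(r\) and the shift constant. The shape contains \(u_i/r\), so we may take \(\ell_u=r\). We obtain
\[
L^*(h)\le C\Bigl(h+\frac1r\max_i\len(p_i|_{[h/2,2h]})\Bigr).
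\]
The sum of these bounds is at most \(C(H+\eta L)=2C\eta L\). If \(\eta_0\) is small, the periods that are not exceptional therefore contribute at most \(L/4\) to \(\sum_h|G_h|\). So some exceptional \(h\) has \(|G_h|\ge L/(4N_1)\). Now~\eqref{eq:found} and~\eqref{eq:small-h} give (b), with \(c_0:=\min\{(84N_1)^{-1},\sqrt{\kappa/(84N_1)}\}\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
Put \(g_j:=\norm{\z{j}-w_j}\) and \(t_j:=\sum_{l<j}\lambda_l\). Let \(z(t)\) interpolate the iterates linearly, with \(z(t_j)=\z{j}\). On \([t_j,t_{j+1}]\) we have \(\dot z=-u_j\) and \(\norm{z-w_j}\le g_j\). Also \(\lambda_j\norm{u_j}=\norm{\z{j+1}-\z{j}}\le2g_j\).

\emph{Comparison with a flow line.} Let \(\phi\) be a flow line and \(f:=F\phi\). Since \((\phi-f,f)\in\gph B\), we have \(\ip{w_j-\phi+f}{u_j-f}\ge-\nu_j\). Hence, on \([t_j,t_{j+1}]\),
\[
\frac{d}{dt}\norm{z-\phi}^2=-2\ip{z-\phi}{u_j-f}\le2\nu_j-2\ip{z-w_j}{u_j}+2\ip{z-w_j+u_j}{f}-2\norm f^2.
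\]
The first two terms on the right integrate to \(2\lambda_j\nu_j+\norm{\z{j+1}-w_j}^2-g_j^2\le-(1-\varsigma^2)g_j^2\). Writing \(b_j^2:=\int_{t_j}^{t_{j+1}}\norm f^2\), we get
\begin{align}
\label{eq:compare}
\norm{z-\phi}^2\Big|_{t_j}^{t_{j+1}}\le-(1-\varsigma^2)g_j^2+Cg_jb_j-2b_j^2.
\end{align}
The choice \(\phi\equiv z^\star\) shows that \(\norm{\z{j}-z^\star}\) is nonincreasing and that \(\sum_jg_j^2\le CR^2\).

Next let \(\phi\) start from \(\z{k}\) at time \(t_k\), and sum~\eqref{eq:compare} over \(k\le j<l\). The left side is nonnegative, so
\[
(1-\varsigma^2)\sum g_j^2+2\sum b_j^2\le C\Bigl(\sum g_j^2\Bigr)^{1/2}\Bigl(\sum b_j^2\Bigr)^{1/2}.
\]
Thus each of the two sums is at most a constant times the other. Since \(F\) is \(1\)-Lipschitz,
\[
e^{-(t-t_k)}\norm{F\z{k}}\le\norm{f(t)}\le\norm{F\z{k}}\qquad(t\ge t_k).
\]
The case \(l=k+1\) therefore shows that \(g_k\) and \(\norm{F\z{k}}\) agree up to constant factors. This proves (i). It also shows that, for a constant \(C_0\ge2\) and all \(k<l\le\infty\),
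\begin{align}
\label{eq:energy}
C_0^{-1}\int_{t_k}^{t_l}\norm f^2\le\sum_{k\le j<l}\norm{F\z{j}}^2\le C_0\int_{t_k}^{t_l}\norm f^2.
\end{align}

\emph{The recursion.} Put \(A(k):=\sum_{k\le j<N}\norm{F\z{j}}^2\), so that \(A(0)\le CR^2\). Let \(n\ge1\) and \(k+n\le N\). Apply the upper bound in~\eqref{eq:energy} with \(l=N\), split the integral at \(t_{k+n}\), and apply the lower bound to the first part. Since \(\z{k}\in K\),
\[
A(k)\le C_0^2\bigl(A(k)-A(k+n)\bigr)+C_0\int_{\lambda_-n}^{\lambda_+N}\psi^2.
\]
Thus \(A(k+n)\le qA(k)+\int_{\lambda_-n}^{\lambda_+N}\psi^2\), where \(q:=1-C_0^{-2}\). Choose \(i_0\) with \(q^{2^{i_0}}\le1/8\). For \(i\ge i_0\) with \(2^{i+1}<N\), apply this inequality \(2^{i_0}\) times, starting at \(k=2^i\) and with \(n=2^{i-i_0}\). We obtain
\[
A(2^{i+1})\le\tfrac18A(2^i)+C\int_{c2^i}^{\lambda_+N}\psi^2,\qquad c:=\lambda_-2^{-i_0}.
\]
Multiplying by \(2^{i+1}\) and taking square roots gives~\eqref{eq:transfer}. For \(i\le i_0\) we have \(X_i^2\le2^{i_0}A(0)\le CR^2\).
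\end{proof}

\subsection{Additional material for \S\ref{sec:gallery}}
\label{app:gallery}

\subsubsection{Moving the constraint map}
On the quadrant \(z_1\ge0\ge z_2\), which contains \(\bbB(z^\star,1)\), formula~\eqref{eq:admm} becomes
\[
T_\theta z-z^\star=\cos\eps\begin{bmatrix}\cos\eps&\sin\eps\\-\sin\eps&\cos\eps\end{bmatrix}(z-z^\star).
\]
The disc is therefore invariant, and \(\norm{\delta_\theta(z)}=\sin\eps\,\norm{z-z^\star}\) on it. For small \(\eps>0\), the point \(z^\star\) is an isolated point of the convex set \(\Fix T_\theta\), so it is the only fixed point. With \(\bar z=z^\star\) we have \(D=\Theta(1)\) and \(\norm{\theta-\bar\theta}=\Theta(\eps)\).

\subsubsection{Nested vortices}
Choose a smooth \(\chi:[0,\infty)\to[0,1]\) equal to \(0\) on \([0,2]\) and to \(1\) on \([3,\infty)\). Choose a smooth nondecreasing \(g\) that vanishes on \([0,1]\), has \(g'>0\) on \([2,3]\), and is constant on \([4,\infty)\). Put
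\[
G(z):=\chi(\norm z)\,\mathsf Jz+g(\norm z)\,z/\norm z,\qquad G(0):=0.
\]
The Jacobian of the first term is skew outside the annulus \(2\le\norm z\le3\). That of the second is positive semidefinite, and positive definite on this annulus. After multiplying \(g\) by a large constant, \(G\) is monotone. Let \(M\ge1\) bound both \(g\) and the Lipschitz constant of \(G\).

Take \(0<\omega_1\le1/(100M)\) and \(0<\omega_{j+1}\le\omega_j/2\). Put \(R_0:=1\) and \(R_j:=\omega_jR_{j-1}\), and define
\[
B(z):=\sum_{j\ge1}\omega_jR_j\,G(z/R_j).
\]
This map is monotone and \((1/50)\)-Lipschitz, and \(\ip{Bz}{z}>0\) for \(z\ne0\). So the proximal point orbit from a unit vector converges to \(0\), and each step divides its norm by at most \(51/50\).

On the annulus \(R_{j-1}/2\le\norm z\le R_{j-1}\), the terms with index less than \(j\) vanish. There \(Bz\) is the sum of \(\Omega_j\mathsf Jz\), with \(\Omega_j\in[\omega_j,2\omega_j]\), and a radial vector of norm at most \(2M\omega_j^2R_{j-1}\). A step \(z=z^+ +Bz^+\) that ends in this annulus thus has length at least \(\omega_jR_{j-1}/2\), and satisfies \(\norm z^2\le(1+C\omega_j^2)\norm{z^+}^2\). Hence the orbit makes at least \(c\omega_j^{-2}\) such steps, where \(c\) depends only on \(M\).

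Its length is therefore at least \(cR_{j-1}/(2\omega_j)\). Since the residual is nonincreasing, its value at \(k_j:=\lfloor c\omega_j^{-2}\rfloor-1\) is at least \(c'R_{j-1}/\sqrt{k_j}\) when \(\omega_j\) is small. The number \(\omega_j\) is chosen after \(R_{j-1}\). We take it so small that \(R_{j-1}/\omega_j\ge j\) and \(a_{k_j}\le c'R_{j-1}\).

\subsubsection{A vortex held in place by a shift}
The Jacobian of the smooth part of \(B\) has the quadratic form
\[
(s,\xi)\mapsto s^2+s\ip{2a\mathsf Jx+8a\norm x^2x}{\xi}+4a^2\bigl(\norm x^2\norm\xi^2+2\ip x\xi^2\bigr).
\]
For \(\norm x\le1/2\), the vector paired with \(\xi\) in the middle term has squared norm \(4a^2\norm x^2(1+16\norm x^4)\le8a^2\norm x^2\). So the form is nonnegative. A continuous monotone map on a closed convex set, plus the normal cone of that set, is maximal monotone.

The iteration is \(z\mapsto(\Id+B)^{-1}z+v\), and \((2\eps,0)\) is a fixed point. Start at \((2\eps,x)\) with \(\norm x=\eps<1/2\). The first coordinate stays at \(2\eps\), and the second obeys \(x=x^+ +\eps^2\mathsf Jx^+ +4\eps^2\norm{x^+}^2x^+\). Hence
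\[
\norm{x^+}^2\le\norm x^2\le\bigl((1+4\eps^4)^2+\eps^4\bigr)\norm{x^+}^2.
\]
For \(O(\eps^{-4})\) steps, \(\norm x\) keeps the order \(\eps\), and the step length keeps the order \(\eps^3\).

\subsubsection{The exponents, and anchoring}
Put \(q:=1/\gamma-1\). A positive proximal point orbit satisfies \(x_k=x_{k+1}(1+x_{k+1}^q)\) and tends to \(0\). So \(x_{k+1}^{-q}-x_k^{-q}\to q\). This gives \(x_k\sim(qk)^{-\gamma/(1-\gamma)}\) and \(x_k-x_{k+1}\sim(qk)^{-1/(1-\gamma)}\).

For the Halpern iteration, induction gives
\[
(k+2)(\z{k+1}-\z{0})=\sum_{j=0}^k(j+1)(T\z{j}-\z{j}).
\]
If the residual were \(o(1/k)\), this would force \(\z{k}\to\z{0}\). By continuity, \(\z{0}\) would then be a fixed point.

\end{document}
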